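\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\tr}[1]{\textbf{tr}\left(#1\right)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lff}{L_{\textit{ff}}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem Statement}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Greedy Leader Selection for Coherence in Arbitrary Networks: A Sharp Threshold at $2k-1$ Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the standard greedy algorithm for leader selection in noisy consensus networks, where the cost of a leader set is the total steady-state variance of the followers. The known guarantees for this algorithm come from supermodularity. They either carry an additive error or require a number of leaders that grows with the size and the weights of the network. We remove both losses. In every connected weighted graph and for every $k$, the first $2k-1$ greedy leaders have variance within an absolute constant factor of the best $k$ leaders. This threshold is exact: with $2k-2$ greedy leaders the ratio is unbounded, even in path graphs. We also show that the first $5k-2$ greedy leaders are at least as good as the best $k$ leaders. The greedy algorithm is therefore a $5$-approximation for the smallest leader set that meets a given variance bound, and this remains true for noise-corrupted leaders.
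\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider networks in which a few agents, the \emph{leaders}, hold reference values, and the other agents track them using noisy relative measurements. The \emph{coherence} of such a network is measured by the total steady-state variance $R(S)$, which depends on the leader set $S$ through the inverse of a grounded Laplacian~\cite{BH06,PB10}. We write $R_k^*$ for the least variance achievable with $k$ leaders.

Patterson, McGlohon, and Dyagilev~\cite{PMD16} showed how to compute $R^*_k$ in polynomial time in paths and rings. In general graphs the problem is NP-hard~\cite{MS12,LPSYZ19}, and the usual method is the greedy algorithm, which repeatedly adds the leader that lowers the variance most. Let $S_t$ denote its first $t$ leaders. The exact algorithms of~\cite{PMD16} made it possible to compare $R(S_k)$ with $R_k^*$ in large networks. The greedy sets were usually within several percent of optimal, but there was a revealing exception. In a path with $k=2$, the first greedy leader is the center, which is a poor member of a pair. This raises the question of how many leaders the greedy algorithm can waste in an arbitrary network.

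Existing analyses rest on the supermodularity of $R$~\cite{CBP14,MS12,LPSYZ19,FL24}. The argument of~\cite{NWF78} then gives
\begin{equation} \label{known.eq}
R(S_t)-R_k^* \le (1-1/k)^{t-1}\left(R(S_1)-R_k^*\right).
\end{equation}
This bound certifies a constant ratio only after about $k\log(R(S_1)/R_k^*)$ steps, and the logarithm is unbounded even for $k=2$. A guarantee of this form is also the one recorded in the recent problem collection~\cite[Sec.~4.1.5]{A26}. For the problem of meeting a variance bound with the fewest leaders, the factors given in~\cite{CBP14,MS12}, based on~\cite{W82}, are likewise logarithmic. For general supermodular functions the logarithm is necessary, as the set cover problem shows. Clark, Bushnell, and Poovendran~\cite{CBP14} posed as an open problem whether $R$ has further structure that yields better guarantees.

We show that it does. The following hold for every connected weighted graph, every $k$, and every way of breaking ties:
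\begin{align*}
R(S_{2k-1}) &\le 255\,R_k^* && \text{(Theorem~\ref{threshold.thm})},\\
R(S_{5k-2}) &\le R_k^* && \text{(Theorem~\ref{dominate.thm})}.
\end{align*}
In contrast, for every $k\ge2$, the ratio $R(S_{2k-2})/R_k^*$ is unbounded over weighted paths (Theorem~\ref{lower.thm}). Thus, up to a constant factor in variance, the greedy algorithm can waste $k-1$ leaders and no more. We have not tried to optimize the constant $255$.

Theorem~\ref{dominate.thm} replaces the logarithmic factors for the fewest-leaders problem by $5$. It also covers noise-corrupted leaders~\cite{LFJ14}, an extension proposed in~\cite{PMD16}, and $\Sigma$-optimal active learning~\cite{MGS13}. Because the objective and the algorithm are the same, both upper bounds apply to current flow group closeness~\cite{LPSYZ19} and to column selection for inverse graph Laplacians~\cite{FL24}.

Our approach is to fix an optimal set $O$ and measure how strongly its nodes are coupled to one another. The measure is the expected number of edges between nodes of $O$ in a random spanning tree of a reduced network, so it lies between $0$ and $k-1$. We show that a greedy leader that is not a good substitute for a node of $O$ must instead separate the nodes of $O$, and so lower the coupling by about one. The measure is built from two classical tools, Kron reduction~\cite{DB13} and Foster's identity~\cite{F49}. Related spanning tree statistics define the resistance curvature of~\cite{DL22}. Our lower bound iterates the example in~\cite{PMD16}; a two-node example of the same kind is given for shortest-path group closeness in~\cite{STW26}.

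Section~\ref{problem.sec} describes the model and the algorithm. Section~\ref{step.sec} defines the coupling and studies one greedy step. The two upper bounds are proved in Sections~\ref{threshold.sec} and~\ref{dominate.sec}. Section~\ref{examples.sec} gives the lower bound, and Section~\ref{conclusion.sec} lists open questions.

\section{Problem Formulation} \label{problem.sec}

\subsection{System Model}
The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. Measurements on link $(i,j)$ are corrupted by white noise of intensity $\nu_{ij}>0$. We regard $\nu_{ij}$ as a resistance, and $L$ denotes the Laplacian with edge weights $1/\nu_{ij}$. For a nonempty leader set $S$, let $\Lff$ be obtained by deleting the rows and columns of $L$ indexed by $S$. Under the noisy formation dynamics of~\cite{CBP14}, the total steady-state variance is
\[
R(S)=\textstyle\frac12\tr{\Lff^{-1}}.
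\]

Let $K^S$ be the $n\times n$ matrix obtained by padding $\Lff^{-1}$ with zeros. It is convenient to study the more general cost
\[
F(S)=\tr{MK^S},
\]
where $M$ is symmetric, positive semidefinite, and entrywise nonnegative. The choice $M=\frac12 I$ gives $R$. Throughout, $\langle u,v\rangle=u^TMv$ and $\|u\|^2=\langle u,u\rangle$. On nonnegative vectors, $\langle\cdot,\cdot\rangle$ is nondecreasing in every entry. Inequalities between vectors are entrywise, $e_v$ is a standard basis vector, and $S+v$ and $S-v$ denote insertion and deletion of a node.

\subsection{Leader Selection Problems}
Leaders are drawn from a candidate set $C\subseteq V$. Unless stated otherwise, $C=V$.

\begin{problem}
Given $k\ge1$, minimize $F(S)$ over nonempty $S\subseteq C$ with $|S|\le k$. The optimal value is denoted $F_k^*$.
\end{problem}

\begin{problem} \label{cover.prob}
Given $\alpha\ge F(C)$, minimize $|S|$ over nonempty $S\subseteq C$ with $F(S)\le\alpha$.
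\end{problem}

The greedy algorithm starts from $S_0=\emptyset$. In step $t$ it chooses any $x_t\in C\setminus S_{t-1}$ that minimizes $F(S_{t-1}+x_t)$ and sets $S_t=S_{t-1}+x_t$. For $t>|C|$ we put $S_t=C$. For Problem~\ref{cover.prob}, it stops as soon as $F(S_t)\le\alpha$.

\subsection{Marginal Gains}
We use some standard facts about electrical networks~\cite{LP16}. For $S\neq\emptyset$ and $v\notin S$, let $\phi^{S,v}=K^Se_v/K^S_{vv}$. Its entry at $u$ is the probability that the random walk from $u$ visits $v$ before $S$. Hence $\phi^{S,v}$ is nonincreasing in $S$, and
\begin{equation} \label{max.eq}
0\le K^S_{uv}\le K^S_{vv}.
\end{equation}
The Schur complement formula gives
\begin{equation} \label{update.eq}
K^S-K^{S+v}=K^S_{vv}\,\phi^{S,v}(\phi^{S,v})^T .
\end{equation}
So $K^S$ is nonincreasing in $S$, both entrywise and in the semidefinite order, and the difference (\ref{update.eq}) is entrywise nonincreasing in $S$. It follows that, entrywise and for any set $O$,
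\begin{equation} \label{sub.eq}
K^S\le K^{S\cup O}+\sum_{o\in O}\left(K^S-K^{S+o}\right).
\end{equation}

The \emph{gain} of $v$ is $g_S(v)=F(S)-F(S+v)$. It is zero for $v\in S$, and otherwise
\begin{equation} \label{gain.eq}
g_S(v)=K^S_{vv}\|\phi^{S,v}\|^2=\|K^Se_v\|^2/K^S_{vv}.
\end{equation}
Gains are nonincreasing in $S$, which is the known supermodularity of $F$, and
\begin{equation} \label{subF.eq}
F(S)\le F(S\cup O)+\sum_{o\in O}g_S(o).
\end{equation}

\begin{proposition} \label{positive.prop}
If $p\ge0$ vanishes on $S$, then
\[
\|K^Sp\|^2\ge\sum_v p_v\,(K^Sp)_v\,g_S(v).
\]
\end{proposition}
\begin{IEEEproof}
Since $K^{S+v}p\ge0$, equation (\ref{update.eq}) gives $K^Sp\ge(K^Sp)_v\phi^{S,v}$. Therefore $\langle K^Se_v,K^Sp\rangle\ge(K^Sp)_v\,g_S(v)$. Multiply by $p_v$ and sum over $v\notin S$.
\end{IEEEproof}

The first greedy step is exceptional because $K^\emptyset$ is undefined. The next proposition, proved in the appendix, removes the exception.

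\begin{proposition} \label{first.prop}
Let $x_1,x_2,\ldots$ be a greedy sequence and let $\epsilon>0$. Add $\epsilon$ to $M_{x_1x_1}$, and join a new node $0$ to $x_1$ by an edge of sufficiently large resistance, padding $M$ with zeros. Then the same sequence is greedy for the new cost $\tilde F$ when started from $\{0\}$. Moreover, $\tilde F(S_t+0)=F(S_t)$ for $t\ge1$, and $\tilde F(O+0)\le F(O)+\epsilon K^O_{x_1x_1}$ for all nonempty $O\subseteq V$.
\end{proposition}

To prove a bound $F(S_T)\le c\,F(O)$, it therefore suffices to prove $F(S_T)\le c\,F(S_0\cup O)$ for greedy runs that start from a nonempty set $S_0$ disjoint from $O$, and then let $\epsilon\to0$. We work with such runs in Sections~\ref{step.sec}--\ref{dominate.sec}.

\section{The Effect of One Greedy Step} \label{step.sec}

\subsection{The Coupling of a Reference Set}
Let $S\ne\emptyset$, let $O$ be disjoint from $S$, and write $K=K^S$. The matrix $Q=(K_{OO})^{-1}$ is the Schur complement of $\Lff$ onto $O$. Its off-diagonal entries are nonpositive and its vector of row sums $a=Q\one$ is nonnegative~\cite{DB13}. It describes a reduced network in which $o$ and $u$ are joined with weight $-Q_{ou}$, and $o$ is joined to a single node representing $S$ with weight $a_o$. We define the \emph{coupling} of $O$ by
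\begin{align}
\eta(S,O)&=|O|-\sum_{o\in O}a_oK_{oo} \label{eta1.eq}\\
&=\sum_{\{o,u\}\subseteq O}(-Q_{ou})(K_{oo}+K_{uu}-2K_{ou}). \label{eta2.eq}
\end{align}
The two expressions agree because $\tr{QK_{OO}}=|O|$, which is Foster's identity. Each term of (\ref{eta2.eq}) is the probability that an edge belongs to the weighted random spanning tree of the reduced network. We set $\eta(S,\emptyset)=0$, and $\eta(S,O)=\eta(S,O\setminus S)$ if $O$ meets $S$.

\begin{proposition} \label{eta.prop}
Let $O$ be nonempty and disjoint from $S$. Then $0\le\eta(S,O)\le|O|-1$. For each $o\in O$, both $\eta(S+o,O-o)$ and $\eta(S,O-o)$ are at most $\eta(S,O)$.
\end{proposition}
\begin{IEEEproof}
The terms of (\ref{eta2.eq}) are nonnegative. Since $K_{OO}a=\one$, (\ref{max.eq}) gives $\sum_oa_oK_{oo}\ge\sum_oK_{uo}a_o=1$ for any $u\in O$. This proves the two bounds.

When $o$ becomes a leader, $Q$ is replaced by its principal submatrix on $O-o$, and $K$ decreases in the semidefinite order. Hence (\ref{eta2.eq}) does not increase.

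When $o$ is only deleted from $O$, $Q$ is replaced by its Schur complement onto $O-o$, whose row sums are $a_u-a_oQ_{ou}/Q_{oo}$. The sum in (\ref{eta1.eq}) thus decreases by
\[
\frac{a_o}{Q_{oo}}\sum_{u\in O}Q_{ou}K_{uu}\le\frac{a_o}{Q_{oo}}\sum_{u\in O}Q_{ou}K_{uo}=\frac{a_o}{Q_{oo}}\le1,
\]
where we used (\ref{max.eq}). Meanwhile $|O|$ decreases by $1$.
\end{IEEEproof}

\subsection{Adding a Leader Outside the Reference Set} \label{notation.sec}
Fix $S\neq\emptyset$, a possibly empty set $O$ disjoint from $S$, and a node $x\notin S\cup O$. We write
\begin{align*}
K&=K^S, & K'&=K^{S+x},\\
\kappa&=K_{xx}, & r&=K^{S\cup O}_{xx},\\
\phi&=\phi^{S,x}, & \psi&=\phi^{S\cup O,x},\\
\tau&=r/\kappa, & \sigma&=1-\tau .
\end{align*}
Then $0<\tau\le1$ and $0\le\psi\le\phi\le\one$. The gains of $x$ without and with $O$ are
\[
g=g_S(x)=\kappa\|\phi\|^2,\qquad \gamma=g_{S\cup O}(x)=r\|\psi\|^2 .
\]
We also define
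\[
Y=r\|\phi\|^2=\tau g,\qquad X=r\|\phi-\psi\|^2\le Y,
\]
and, when $g>0$, the \emph{overlap} $\delta=\langle\phi,\psi\rangle/\|\phi\|^2$. The decrease in coupling is
\[
\Delta=\eta(S,O)-\eta(S+x,O).
\]

Let $w_o=-(L\psi)_o\ge0$ for $o\in O$, and let $w$ vanish outside $O$. The vector $\psi$ vanishes on $S$ and satisfies $L\psi=e_x/r-w$ outside $S$. The vector $\phi-\psi$ vanishes on $S+x$ and satisfies $L(\phi-\psi)=w$ outside $S+x$. Hence
\begin{equation} \label{w.eq}
Kw=\phi/\tau-\psi,\qquad K'w=\phi-\psi .
\end{equation}
Evaluating the first identity at $x$ gives $\kappa\,w^T\phi=\sigma/\tau$. Since $w^T\psi=0$, we obtain
\begin{equation} \label{sigma.eq}
r\,w^T\phi=r\,w^TK'w=\tau r\,w^TKw=\sigma .
\end{equation}

\begin{proposition} \label{step.prop}
Let $Z=\sqrt r\sum_ow_o\sqrt{K'_{oo}}$. Then:
\begin{enumerate}
\item[(a)] $X\ge r\sum_ow_o\phi_o\,g_{S+x}(o)$.
\item[(b)] If $g_S(o)\ge b$ for all $o\in O$, then $g\ge\sigma b$.
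\item[(c)] $\Delta\ge Z^2-\sigma\ge0$.
\item[(d)] If $g>0$ and $g\ge g_S(o)$ for all $o\in O$, then
\[
\Delta\ge1-2\delta+\frac{\tau\gamma}{Y}=\frac{X-\sigma\gamma}{Y}.
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
If $O=\emptyset$, then $\psi=\phi$ and $\sigma=X=Z=\Delta=0$, and all claims hold. Assume $O\neq\emptyset$.

Part (a) is Proposition~\ref{positive.prop} applied to $K'w$. For (b), note that $0\le Kw\le\phi/\tau$. Proposition~\ref{positive.prop} and (\ref{sigma.eq}) give $\|\phi\|^2/\tau^2\ge b\,w^TKw=b\sigma/(\tau r)$, which is the claim.

For (c) and (d), let $Q'=(K'_{OO})^{-1}$ and $a'=Q'\one$. Restricting vectors to $O$, we have $Q'\phi_O=w$ and $K_{OO}=K'_{OO}+\kappa\phi_O\phi_O^T$. Since $1+\kappa w^T\phi=1/\tau$, the Sherman--Morrison formula gives $Q=Q'-r\,ww^T$. Thus $a=a'-r|w|w$, where $|w|=\sum_ow_o$. By (\ref{eta1.eq}),
\begin{align*}
\Delta&=\sum_oa'_oK'_{oo}-\sum_oa_oK_{oo}\\
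&=r|w|\sum_ow_oK_{oo}-\kappa\sum_oa'_o\phi_o^2 .
\end{align*}
The off-diagonal entries of $Q'$ are nonpositive, so $\sum_oa'_o\phi_o^2\le\phi_O^TQ'\phi_O=\sigma/r$. Therefore
\begin{equation} \label{Delta.eq}
\Delta\ge r|w|\sum_ow_oK_{oo}-\frac{\sigma}{\tau}.
\end{equation}

Substitute $K_{oo}=K'_{oo}+\kappa\phi_o^2$ and apply the Cauchy--Schwarz inequality to each of the two resulting sums. This gives $\Delta\ge Z^2+\sigma^2/\tau-\sigma/\tau=Z^2-\sigma$. Also $Z^2\ge r\,w^TK'w=\sigma$, because $K'$ is positive semidefinite. This proves (c).

Under the hypothesis of (d), (\ref{gain.eq}) gives $K_{oo}\ge\|Ke_o\|^2/g$. By convexity of $\|\cdot\|^2$ and (\ref{w.eq}),
\begin{align*}
r|w|\sum_ow_oK_{oo}\ge\frac{r\|Kw\|^2}{g}&=\frac{\|\phi-\tau\psi\|^2}{\tau\|\phi\|^2}\\
&=\frac1\tau-2\delta+\frac{\tau\gamma}{Y}.
\end{align*}
With (\ref{Delta.eq}), this gives the inequality in (d). The equality follows from $X=Y-2\delta Y+\gamma$.
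\end{IEEEproof}

Part (d) explains the number $2k-1$. Suppose that $|O|=k$ and that only the nodes of $O$ contribute to the cost. Then $\delta=0$, so each greedy leader outside $O$ with positive gain lowers the coupling by at least $1$. There can be at most $k-1$ such leaders, in addition to the $k$ nodes of $O$.

\section{Greedy Selection with $2k-1$ Leaders} \label{threshold.sec}
In this section $M$ is diagonal, with $m_y=M_{yy}>0$ for every node $y\notin S_0$, and all of these nodes are candidates. We call $1-\Delta$ the \emph{deficit} of a step. We bound it in two different ways, according to whether $Y$ is small or large.

\subsection{Steps Near the Reference Set}
If $x$ is electrically close to $O$ and the deficit is positive, then the gain of some node of $O$ collapses.

\begin{proposition} \label{near.prop}
In the setting of Section~\ref{notation.sec}, suppose that $\tau<1/21$ and $\Delta<1$. Then some $o\in O$ satisfies $g_S(o)>g/2$ and $g_{S+x}(o)\le2.1\,Y$.
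\end{proposition}
\begin{IEEEproof}
By (\ref{sigma.eq}), we may draw $o\in O$ at random with probability $rw_o\phi_o/\sigma$. Let $\beta_o=\sqrt{K'_{oo}/\kappa}\,/\phi_o$. Parts (a) and (c) of Proposition~\ref{step.prop} give
\[
\mathbf{E}\left[g_{S+x}(o)\right]\le\frac Y\sigma,\qquad
\mathbf{E}\left[\beta_o\right]\le\frac{\sqrt\tau\,Z}{\sigma}\le\frac{\sqrt{2\tau}}{\sigma}.
\]
By Markov's inequality, each variable exceeds twice its bound with probability less than $1/2$. Since $\sigma>20/21$, some $o$ has both $g_{S+x}(o)\le2.1\,Y$ and $\beta_o^2\le8\tau/\sigma^2<1$. By (\ref{update.eq}), $Ke_o\ge\kappa\phi_o\phi$, and so
\[
g_S(o)\ge\frac{\kappa^2\phi_o^2\|\phi\|^2}{K'_{oo}+\kappa\phi_o^2}=\frac{g}{1+\beta_o^2}>\frac g2 .
\]
\end{IEEEproof}

\subsection{Steps Far from the Reference Set}
By Proposition~\ref{step.prop}(d), the deficit of a greedy step is at most $2\delta$. We write $\delta=\sum_ym_y\delta_y$, where $\delta_y=\phi_y\psi_y/\|\phi\|^2$. Note that $\delta_y=0$ for $y\in S$. The following three bounds will be used before, during, and after the step in which the gain of $y$ becomes small.

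\begin{proposition} \label{far.prop}
In the setting of Section~\ref{notation.sec}, let $y\notin S$ satisfy $g_S(y)\le g$. Then:
\begin{enumerate}
\item[(a)] If $y\ne x$, then
$\displaystyle\delta_y\le K^{S\cup O}_{yy}\left(\frac1{g_{S+x}(y)}-\frac1{g_S(y)}\right)$.
\item[(b)] $\delta_y\le K^{S\cup O}_{yy}/Y$.
\item[(c)] $\delta_y\le(K_{yy}-K'_{yy})/g$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
By (\ref{update.eq}),
\begin{equation} \label{share.eq}
\phi_y^2/\|\phi\|^2=(K_{yy}-K'_{yy})/g .
\end{equation}
Together with $\psi_y\le\phi_y$, this gives (c). For (b), use $\phi_y\le1$ and $\psi_y=K^{S\cup O}_{xy}/r\le K^{S\cup O}_{yy}/r$.

For (a), we may assume $y\notin O$, since otherwise both sides vanish. Let $U=S\cup O+x$, and let $c\ge0$ be the vector of weights of the edges incident to $x$. Away from $x$ we have $\phi=K'c$ and $\psi=K^Uc$. By symmetry of these matrices,
\[
\phi_y=K'_{yy}\,c^T\phi^{S+x,y},\qquad\psi_y=K^U_{yy}\,c^T\phi^{U,y}.
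\]
As $\phi^{U,y}\le\phi^{S+x,y}$, we obtain $\psi_y\le\phi_yK^{S\cup O}_{yy}/K'_{yy}$. With (\ref{share.eq}), this gives
\[
\delta_y\le\frac{K^{S\cup O}_{yy}}{g}\left(\frac{K_{yy}}{K'_{yy}}-1\right).
\]
Since $\phi^{S+x,y}\le\phi^{S,y}$, (\ref{gain.eq}) shows that $K_{yy}/K'_{yy}\le g_S(y)/g_{S+x}(y)$. Part (a) now follows from $g\ge g_S(y)$.
\end{IEEEproof}

\subsection{The Approximation Guarantee}

\begin{theorem} \label{threshold.thm}
For every connected weighted graph and every $k\ge1$, the greedy algorithm satisfies $R(S_{2k-1})\le255\,R_k^*$.
\end{theorem}
\begin{IEEEproof}
Let $T=2k-1$. We may assume $T\le n$. By Proposition~\ref{first.prop}, it suffices to consider a run from a nonempty set $S_0$, with $M$ diagonal as above, and to prove $F(S_T)\le255F_O$. Here $O$ is any set of $k$ nodes outside $S_0$, and $F_O=F(S_0\cup O)$.

Write $g_t=g_{S_t}$ and $\theta=g_{T-1}(x_T)>0$. Each of the $T$ steps has gain at least $\theta$, and $g_T(v)\le\theta$ for all $v$. Let
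\begin{align*}
\Delta_t&=\eta(S_{t-1},O)-\eta(S_t,O),\\
\gamma_t&=F(S_{t-1}\cup O)-F(S_t\cup O).
\end{align*}
Then $\sum_t\gamma_t\le F_O$. Propositions~\ref{eta.prop} and~\ref{step.prop}(c) give $\Delta_t\ge0$ and $\sum_t\Delta_t\le k-1$. Thus
\begin{equation} \label{deficit.eq}
\sum_{t=1}^T(1-\Delta_t)\ge k .
\end{equation}
When $x_t\notin O$, we apply the notation of Section~\ref{notation.sec} to $S_{t-1}$, $O\setminus S_{t-1}$, and $x_t$, adding a subscript $t$. Such a step is \emph{near} if $Y_t<\theta/21$, and \emph{far} otherwise.

We say that $o\in O$ is \emph{settled} if $g_T(o)\le\theta/10$. In that case, let $s_o$ be the first $t\ge0$ with $g_t(o)\le\theta/10$, and put $b_o=g_{s_o}(o)$. Let $B$ be the sum of $b_o$ over the settled nodes.

\emph{Far steps.} We first show that
\begin{equation} \label{farsum.eq}
\theta\sum_{t\text{ far}}\delta_t\le43F_O+2B .
\end{equation}
For a node $y\notin S_0$, let $t_y$ be the first $t\in\{0,\ldots,T\}$ with $g_t(y)\le\theta/20$, or $T+1$ if there is none. Put $v_y=K^{S_0\cup O}_{yy}$, so that $\sum_ym_yv_y=F_O$. We sum $\delta_{t,y}$ over the far steps using Proposition~\ref{far.prop}.

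For $t<t_y$ we have $y\notin S_t$. The bounds in part (a) telescope, and these steps contribute at most $20v_y/\theta$. By part (b), the step $t=t_y$, if it is a far step, contributes at most $21v_y/\theta$. If $t_y\le T$, then by part (c) the steps $t>t_y$ contribute at most $K^{S}_{yy}/\theta$, where $S=S_{t_y}$.

It remains to bound $K^S_{yy}$ when $y\notin S$. Let $A=\{o\in O:g_S(o)>\theta/10\}$. This set is disjoint from $S+y$. Apply Proposition~\ref{step.prop}(b) with $A$ and $y$ in place of $O$ and $x$. Since $g_S(y)\le\theta/20$, it gives $\sigma\le1/2$, that is, $K^S_{yy}\le2K^{S\cup A}_{yy}$. Every $o\in O\setminus A$ is settled and has $s_o\le t_y$. By (\ref{sub.eq}) and the monotonicity of (\ref{update.eq}),
\[
K^{S\cup A}_{yy}\le v_y+\sum_{o\text{ settled}}\left(K^{S_{s_o}}_{yy}-K^{S_{s_o}+o}_{yy}\right).
\]
Multiplying the right side by $m_y$ and summing over all $y$ gives $F_O+B$. The left side of (\ref{farsum.eq}) is therefore at most $20F_O+21F_O+2(F_O+B)$, as claimed.

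\emph{Other steps.} If $x_t\in O$, we assign step $t$ to the node $o=x_t$. If step $t$ is near and $\Delta_t<1$, then $\tau_t\le Y_t/\theta<1/21$, and we assign the step to the node $o$ given by Proposition~\ref{near.prop}. In both cases $g_{t-1}(o)>\theta/10\ge g_t(o)$. Hence $o$ is settled and $t=s_o$, so no node receives two steps.

Let $d_o\le1$ be the deficit of the step assigned to $o$, with $d_o=0$ if there is none. Unassigned near steps have nonpositive deficit, and far steps have deficit at most $2\delta_t$. So (\ref{deficit.eq}) and (\ref{farsum.eq}) give
\begin{equation} \label{budget.eq}
\theta\sum_{o\in O}(1-d_o)\le86F_O+4B .
\end{equation}

\emph{The remaining gains.} Write $B=B_1+B_2$, where $B_1$ is the sum of $b_o$ over the nodes with $d_o>1/2$. Let $B_3$ be the sum of $g_T(o)$ over the unsettled nodes of $O$.

Suppose $d_o>1/2$, and let $t=s_o$. If $o=x_t$, then $b_o=0$. Otherwise, by Proposition~\ref{step.prop}(d) and the Cauchy--Schwarz inequality, $1/2<2\delta_t\le2\sqrt{\gamma_t/Y_t}$. Hence $b_o\le2.1\,Y_t\le33.6\,\gamma_t$. It follows that $B_1\le33.6F_O$.

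Every other settled node has $\theta(1-d_o)\ge\theta/2\ge5b_o$. Every unsettled node has $\theta(1-d_o)=\theta\ge g_T(o)$. Thus (\ref{budget.eq}) implies $5B_2+B_3\le86F_O+4B_1+4B_2$, that is,
\[
B_2+B_3\le86F_O+4B_1 .
\]
Finally, by (\ref{subF.eq}),
\begin{align*}
F(S_T)&\le F_O+B_1+B_2+B_3\\
&\le87F_O+5B_1\le255F_O .
\end{align*}
\end{IEEEproof}

Equivalently, $R(S_k)\le255\,R^*_{\lceil k/2\rceil}$ for all $k$. At equal budgets, the greedy algorithm can therefore be far from optimal only if the optimal variance itself falls sharply between $\lceil k/2\rceil$ and $k$ leaders.

\section{Greedy Selection with $5k-2$ Leaders} \label{dominate.sec}
We return to a general matrix $M$ and candidate set $C$. To remove the constant factor entirely, we let the reference set shrink as the algorithm runs. The next proposition says that a greedy step either lowers the coupling or pays a good part of the cost of deleting a reference node.

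\begin{proposition} \label{exchange.prop}
In the setting of Section~\ref{notation.sec}, suppose that $O\neq\emptyset$ and that $g\ge g_S(o)$ for all $o\in O$. Let $\ell=\min_{o\in O}g_{S+x}(o)$. If $\gamma<\ell$, then
\[
12\Delta+13\gamma/\ell\ge5 .
\]
\end{proposition}
\begin{IEEEproof}
Proposition~\ref{step.prop}(a) and (\ref{sigma.eq}) give $X\ge\sigma\ell$. Also $g\ge\ell>0$, so $Y\ge\tau\ell$. Hence $\ell\le X+Y=(1+z^2)Y$, where $z=\sqrt{X/Y}\in[0,1]$. The triangle inequality gives $\sqrt\gamma\ge\sqrt Y-\sqrt X$, and so
\[
\frac\gamma\ell\ge\frac{(1-z)^2}{1+z^2}.
\]
By Proposition~\ref{step.prop}(d) and $\sigma\le X/\ell$, we have $\Delta\ge z^2(1-\gamma/\ell)$. Therefore
\begin{align*}
12\Delta+13\frac\gamma\ell&\ge12z^2+(13-12z^2)\frac{(1-z)^2}{1+z^2}\\
&=5+\frac{2(2z-1)^2(3z+4)}{1+z^2}\ge5 .
\end{align*}
\end{IEEEproof}

\begin{theorem} \label{dominate.thm}
For every connected weighted graph, candidate set $C$, positive semidefinite matrix $M$ with nonnegative entries, and $k\ge1$, the greedy algorithm satisfies $F(S_{5k-2})\le F_k^*$. In particular, $R(S_{5k-2})\le R_k^*$.
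\end{theorem}
\begin{IEEEproof}
Let $T=5k-2$. We may assume $T\le|C|$. By Proposition~\ref{first.prop}, it suffices to show that $F(S_T)\le F(S_0\cup O_0)$ for a run from a nonempty set $S_0$ and any set $O_0$ of $k$ candidates outside $S_0$.

Let $\theta$ be the gain of step $T$. Every step up to $T$ has gain at least $\theta$, and after step $T$ every candidate has gain at most $\theta$. For $O\subseteq C\setminus S$, define
\[
\Psi(S,O)=F(S\cup O)+\theta|O|+\textstyle\frac{12}{13}\,\theta\,\eta(S,O).
\]
Consider a step that adds $x$ to $S$. We claim that for each $O\subseteq C\setminus S$ there is a set $O'\subseteq O\setminus\{x\}$ with
\begin{equation} \label{drop.eq}
\Psi(S,O)-\Psi(S+x,O')\ge\textstyle\frac5{13}\,\theta .
\end{equation}

If $O=\emptyset$, the decrease is the gain of $x$, which is at least $\theta$. If $x\in O$, take $O'=O-x$. The decrease is then at least $\theta$, by Proposition~\ref{eta.prop}.

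Otherwise, use the notation of Proposition~\ref{exchange.prop}, and let $o$ attain the minimum $\ell$. The choice $O'=O$ gives a decrease of $\gamma+\frac{12}{13}\theta\Delta$. Deleting $o$ as well saves $\theta$, raises $F$ by at most $\ell$, and does not raise $\eta$. The better of these two choices gives a decrease of at least
\[
\textstyle\frac{12}{13}\,\theta\Delta+\gamma+\max\{0,\theta-\ell\}.
\]
If $\gamma\ge\ell$, this is at least $\theta$. If $\gamma<\ell$, then $\max\{0,\theta-\ell\}\ge(\theta-\ell)\gamma/\ell$. The decrease is then at least $\theta(\frac{12}{13}\Delta+\gamma/\ell)$, and Proposition~\ref{exchange.prop} gives (\ref{drop.eq}).

Apply (\ref{drop.eq}) $T$ times, starting from $O_0$ and ending with a set $O_T$. By (\ref{subF.eq}), $F(S_T)\le\Psi(S_T,O_T)$. Since $\eta(S_0,O_0)\le k-1$,
\[
F(S_T)\le F(S_0\cup O_0)+\textstyle\frac{\theta}{13}\,(25k-12-5T),
\]
and $25k-12-5T=-2$.
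\end{IEEEproof}

\begin{corollary} \label{cover.cor}
If the optimal value of Problem~\ref{cover.prob} is $k$, then the greedy algorithm stops with at most $5k-2$ leaders.
\end{corollary}

With noise-corrupted leaders~\cite{LFJ14}, each leader $s$ applies a finite feedback gain $h_s>0$, and the variance is
\[
\textstyle\frac12\tr{\big(L+\sum_{s\in S}h_se_se_s^T\big)^{-1}}.
\]
To cover this model, attach a new pendant node to each $s\in V$ by an edge of weight $h_s$. Let $C$ be the set of pendant nodes, and let $M$ be $\frac12I$ on $V$ and zero elsewhere. A pendant node that is not a leader carries no current, so $F$ equals this variance. Thus Theorem~\ref{dominate.thm} and Corollary~\ref{cover.cor} hold for noise-corrupted leaders. The $\Sigma$-optimality criterion of~\cite{MGS13} is the case $M=\one\one^T$.

\section{Worst-Case Examples} \label{examples.sec}
We now show that the number $2k-1$ in Theorem~\ref{threshold.thm} cannot be lowered. We first build a path with node weights, that is, with diagonal $M$, and then remove the weights.

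Fix $k\ge2$ and an integer $N\ge2^{k+4}$. The nodes, from left to right, are
\[
c_1,\;y_1,\;c_2,\;y_2,\;\ldots,\;y_{k-1},\;c_k .
\]
Both edges at $y_i$ have resistance $\nu_i$, where $\nu_{k-1}=N$ and $\nu_{i-1}=\nu_i^2$. Node $y_i$ has weight $\epsilon_i=2^{k+4}/\nu_i\le1$, and $c_k$ has weight $1$. For $i<k$, the weight of $c_i$ equals the total weight to the right of $y_i$. Let $W_i$ be the total weight of $c_i$ and the nodes to its right. Then $W_i=2W_{i+1}+\epsilon_i$, and so $W_i<2^k$.

\begin{proposition} \label{path.prop}
In this weighted path, $F_k^*\le(k-1)2^{k+3}$, while every greedy run has $F(S_{2k-2})\ge N/2$.
\end{proposition}
\begin{IEEEproof}
The set $\{c_1,\ldots,c_k\}$ has cost $\sum_i\epsilon_i\nu_i/2=(k-1)2^{k+3}$.

The cost of a single leader is the weighted sum of the distances to it, so the first greedy leader is the unique weighted median $y_1$. Suppose that $2\le i\le k-1$, that $y_{i-1}$ is a leader, and that no node to its right is. We claim that $y_i$ has strictly the largest gain among the nodes to the right of $y_{i-1}$.

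Let $p_u$ be the distance of such a node $u$ from $c_i$, and write $(\cdot)_+=\max\{0,\cdot\}$. By (\ref{gain.eq}), the node at distance $p$ has gain
\[
\sum_u m_u\frac{\big(\nu_{i-1}+p-(p-p_u)_+\big)^2}{\nu_{i-1}+p}
=W_i\nu_{i-1}+f(p)+e(p),
\]
where
\begin{align*}
f(p)&=W_ip-2\textstyle\sum_um_u(p-p_u)_+,\\
e(p)&=\textstyle\sum_um_u(p-p_u)_+^2/(\nu_{i-1}+p).
\end{align*}
The function $f$ is concave, with $f(0)=f(2\nu_i)=0$ and $f(\nu_i)=\epsilon_i\nu_i=2^{k+4}$. So $f\le0$ at every node other than $y_i$. Since $p\le4\nu_i$, we have $0\le e(p)\le16W_i<2^{k+4}$. This proves the claim.

By induction, $y_i$ is selected before $c_i$ for each $i<k$. The only follower left after $2k-2$ steps is therefore some $c_j$. Its weight is at least $1$, and its effective resistance to the leaders is at least $N/2$.
\end{IEEEproof}

\begin{theorem} \label{lower.thm}
For every $k\ge2$ and $D>0$, there is a weighted path graph in which every greedy run satisfies $R(S_{2k-2})>D\,R_k^*$.
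\end{theorem}
\begin{IEEEproof}
Choose $N\ge 2^{k+4}$ with $N>D(k-1)2^{k+4}$. Multiply all node weights by $\nu_1$, which makes them integers. Replace each node of weight $m$ by a block of $m$ consecutive nodes, joined by edges of resistance $\zeta$. As $\zeta\to0$, the variance $R(S)$ of each nonempty set converges to $\nu_1/2$ times the original weighted cost of the set of blocks that $S$ meets.

In the limit, a node in a new block has positive gain, and a node in a block that already contains a leader has gain zero. There are finitely many leader sets, so all strict inequalities between limiting costs persist for small $\zeta$. The first $2k-2$ greedy leaders then lie in distinct blocks, and these blocks form a greedy run in the weighted path. The result follows from Proposition~\ref{path.prop}.
\end{IEEEproof}

Taking $\alpha=R_k^*$ in these examples shows that the factor $5$ in Corollary~\ref{cover.cor} cannot be replaced by any constant below $2$. The examples also show that the greedy algorithm has no multiplicative guarantee at equal budgets, even if $y_1$ is made a leader in advance. In particular, the factor $e/(e-1)$ stated in~\cite[Th.~9]{MS12} is valid for the decrease in variance, as in~\cite{NWF78}, but not for the variance itself.

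\section{Conclusion} \label{conclusion.sec}
We have determined how many greedy leaders are needed to compete with $k$ optimal leaders for coherence in an arbitrary network. With $2k-2$ the ratio is unbounded, with $2k-1$ it is at most an absolute constant, and with $5k-2$ it is at most one. The examples that force this threshold are already one-dimensional.

Several questions remain. The least constant $c$ for which $\lceil ck\rceil$ greedy leaders always match $k$ optimal leaders lies between $2$ and $5$, and we do not know its value. Our proofs use exact comparisons of gains, so they do not cover implementations that only estimate them. Finally, our results concern coherence only. It would be interesting to know whether the coupling can also be used to analyze simple selection rules for the convergence rate, the second objective of~\cite{PMD16}.

\section*{Appendix}
We prove Proposition~\ref{first.prop}. Let $\kappa$ be the resistance of the new edge, let $K'=K^{\{x_1\}}$, and let norms and inner products refer to the original matrix $M$. The standard identity $K^{\{y\}}_{uv}=K'_{uv}-K'_{uy}-K'_{yv}+K'_{yy}$ and the choice of $x_1$ give, for each candidate $y\ne x_1$,
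\[
D_y:=F(\{y\})-F(\{x_1\})=\|\one\|^2K'_{yy}-2\langle\one,K'e_y\rangle\ge0 .
\]
In the new network with leader set $\{0\}$, the inverse of the grounded Laplacian is $\kappa\one\one^T+K'$. The vector $K'e_y$ vanishes at $x_1$. So by (\ref{gain.eq}), the gain of $x_1$ is $\kappa(\|\one\|^2+\epsilon)$, and the gain of $y$ is
\[
\frac{\kappa^2(\|\one\|^2+\epsilon)+2\kappa\langle\one,K'e_y\rangle+\|K'e_y\|^2}{\kappa+K'_{yy}} .
\]
The gain of $y$ is at most that of $x_1$ exactly when $\|K'e_y\|^2\le\kappa(D_y+\epsilon K'_{yy})$. As $K'_{yy}>0$, this holds for all candidates $y\neq x_1$ once $\kappa$ is large. Thus $x_1$ is a greedy choice from $\{0\}$.

Once $x_1$ is a leader, neither modification affects the cost, so all later steps and costs are unchanged. Lastly, the new edge can only increase the grounded Laplacian of $O$ in the semidefinite order. This gives $\tilde F(O+0)\le\tr{(M+\epsilon e_{x_1}e_{x_1}^T)K^O}$, which is the final claim.

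\end{document}
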